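\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\operatorname{I}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\Cost}{\mathfrak{C}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\epsilon}{\varepsilon}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Upper and lower bounds for Residual Neural Network\\
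approximations of Kolmogorov PDEs\\ with arbitrary Lipschitz drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baggenstos and Salimova showed that residual neural networks (ResNets) of polynomial size approximate solutions of Kolmogorov partial differential equations (PDEs) with constant diffusion and Lipschitz drift, provided that the drift and the initial condition have network approximations of polynomial size. We determine what remains true without this hypothesis. Let the time horizon and the Lipschitz constants of both data be independent of the dimension $d\ge2$, let the diffusion matrix be at least $\lambda\Id_d$ with $\lambda\in(0,1]$, and measure the error in $L^p([0,1]^d)$ with $0<p\le2$. For small $\epsilon$, the number of parameters needed for accuracy $\epsilon$ is then, in the worst case,
\[
\binom{d+k}{k}^{\Theta(1)},\qquad
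k=\big\lceil\min\{\epsilon^{-2},(\lambda\epsilon)^{-2/3}\}\big\rceil,
\]
uniformly in $d$, $\lambda$, and $\epsilon$. This holds for ResNets of any depth with arbitrary real weights, for a class of activation functions which includes ReLU and $\tanh$. For $\lambda=1$ and $d\ge1/\epsilon$ the size is $d^{\Theta(\epsilon^{-2/3})}$, whereas the known bound for general Lipschitz functions is $d^{O(\epsilon^{-2})}$. The lower bound holds for a linear initial condition. In high enough dimension it also holds for drifts whose derivatives of orders two up to any fixed order are at most $d^{-1/4}$ in operator norm.
\end{abstract}

\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{notation}[Norms]
We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and for the Hilbert--Schmidt norm of a matrix, and $\norm{\cdot}_{\op}$ stands for the operator norm of a linear or multilinear map. For $g\colon\R^d\to\R^m$ and $p\in(0,\infty)$ we put
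\[
\norm{g}_p=\bigg[\int_{[0,1]^d}\norm{g(x)}^p\,dx\bigg]^{1/p},
\qquad \norm{g}_\infty=\sup_{x\in\R^d}\norm{g(x)}.
\]
\end{notation}

\begin{notation}[Derivatives]
For $g\colon\R^d\to\R^m$ we write $\nabla g$ for the $d\times m$ matrix $(\partial_ig_j)_{i,j}$ and $D^jg$ for the $j$-th derivative, viewed as a $j$-linear map. We write $\mathcal S_d$ for the set of all smooth $g\colon\R^d\to\R^m$, with $m\in\N$ arbitrary, whose derivatives of each positive order are bounded. Matrix-valued functions are regarded as vector-valued ones.
\end{notation}

\begin{notation}[Multi-indices]
For $d,k\in\N$ let $\B(d,k)=\binom{d+k}{k}$. This is the number of $\alpha\in\N_0^d$ with $\abs\alpha=\alpha_1+\dots+\alpha_d\le k$. A multi-index of order at most $jk$ is a sum of $j$ multi-indices of order at most $k$. Hence, for all $j\in\N$,
\begin{equation}\label{eq:binom}
\max\{d,k\}<\B(d,k)\le(d+1)^k,\qquad \B(d,jk)\le\B(d,k)^j.
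\end{equation}
\end{notation}

\begin{notation}[Constants]
The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the time horizon $T$, the Lipschitz bound $\kappa$, the activation function $a$, and the exponent $p$. Any further dependence is stated.
\end{notation}

\section{Introduction}

The residual neural networks (ResNets) of He et al.\ \cite{He} update their state in the same way as the Euler--Maruyama scheme does. Baggenstos and Salimova \cite{BS} used this to prove that ResNets approximate solutions of the Kolmogorov partial differential equation (PDE)
\begin{equation}\label{eq:PDE}
\partial_tu=\langle f_1,\nabla_xu\rangle+\operatorname{Trace}(A\operatorname{Hess}_xu),
\qquad u(0,\cdot)=f_0,
\end{equation}
with a number of parameters which is polynomial in the dimension $d$ and in the inverse accuracy $1/\epsilon$. The matrix $A$ is constant and the Lipschitz constant of the drift $f_1$ does not depend on $d$. Their theorem also assumes that $f_0$ and $f_1$ have network approximations of polynomial size. The same is assumed in the earlier result of Jentzen et al.\ \cite{JSW} for feedforward neural networks (FNNs) and in results for other equations, see, e.g., \cite{GS,MS}. The authors of \cite{BS} call this hypothesis crucial. In this article we determine how much is lost without it.

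We let $f_0$ and $f_1$ be arbitrary Lipschitz functions with dimension-independent Lipschitz constants, we assume $A\succeq\lambda\Id_d$ for some $\lambda\in(0,1]$, and we measure the error at a fixed time in $L^p([0,1]^d)$ with $0<p\le2$. Our main result is Theorem~\ref{thm:main} below. For $d\ge2$, small $\epsilon$, and activation functions such as ReLU and $\tanh$, it shows that the worst-case size of the smallest approximating ResNet lies between two fixed powers of
\[
\binom{d+k}{k},\qquad\text{where}\quad
k=\big\lceil\min\{\epsilon^{-2},(\lambda\epsilon)^{-2/3}\}\big\rceil.
\]
Take $\lambda=1$. At any fixed accuracy, polynomial growth in $d$ then needs no network hypothesis, but the degree of the polynomial is of exact order $\epsilon^{-2/3}$. The size is subexponential in $d$ precisely when $d^{3/2}\epsilon\to\infty$ (Corollary~\ref{cor:main}). The difficulty is caused by the nonlinearity of the drift: the lower bound holds for $f_0(x)=x_1$, while for affine drifts $d^{O(\log(1/\epsilon))}$ parameters suffice. Bounds on finitely many higher derivatives of the drift cannot replace the network hypothesis either. For every $r$ and all large $d$, the lower bound persists when the derivatives of orders $2,\dots,r$ are at most $d^{-1/4}$ in operator norm.

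The closest earlier result known to us is due to Hsu et al.\ \cite{HSSV}. They approximate any $1$-Lipschitz function on the cube in $L^2$ by a shallow ReLU network of size $\binom{d+k}{k}^{O(1)}$ with $k$ of order $\epsilon^{-2}$. This applies to the solutions considered here, and for $\lambda=1$ we lower the exponent from $2$ to its optimal value $2/3$. For balls in the periodic Sobolev space $H^s$ they obtain the exponent $2/s$, see also K\"uhn et al.\ \cite{KMU}. The solution set thus behaves like a ball in $H^3$ whose radius does not depend on $d$. The lower bounds of \cite{HSSV,KMU} concern random features and linear methods, and the one of Grohs et al.\ \cite{GIJK} concerns networks of small depth. Ours allow any depth and any real weights. As in Yarotsky \cite{Yar}, where the constants depend on $d$, they rest on the Vapnik--Chervonenkis (VC) dimension. Dimension-free regularity theory for equations of Ornstein--Uhlenbeck type is developed in, e.g., \cite{CL,LR}. Here we need Hilbert--Schmidt estimates for a nonlinear, unbounded drift which is only Lipschitz, and we prove them directly.

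For the upper bound we approximate the solution by polynomials of low total degree. A dimension-free Jackson inequality reduces this to the approximation of its gradient. By Duhamel's formula, the gradient is an integral of solutions of the same PDE with bounded vector-valued initial conditions. The resulting recursion can be iterated without differentiating the drift a second time. For the lower bound we let the drift act on the first coordinate and depend on the others, so that the solution depends linearly on the drift. Smoothed signs of random trigonometric polynomials then give more well-separated solutions than small ResNets can approximate.

Section~\ref{sec:resnets} contains the facts on ResNets which we need. Section~\ref{sec:poly} treats polynomial approximations of solutions, and Section~\ref{sec:family} constructs the separated families. These are combined in Section~\ref{sec:main}. Section~\ref{sec:conclusion} discusses the limits of the results.

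\section{Residual networks (ResNets)}\label{sec:resnets}

We use the networks and the complexity measure of \cite[Sections 2 and 3]{BS}. After recalling them, we show that ResNets emulate polynomials and we bound the number of essentially different ResNets of a given complexity.

\begin{definition}[FNNs]
An FNN is a tuple $\theta=((\mathsf W_1,b_1),\dots,(\mathsf W_L,b_L))$ with $L\in\N$, $\mathsf W_i\in\R^{l_i\times l_{i-1}}$, and $b_i\in\R^{l_i}$. Its complexity is $\mathcal P(\theta)=\sum_{i=1}^Ll_i(l_{i-1}+1)$. For $a\in C(\R,\R)$, its realization $\mathcal R_a\theta\colon\R^{l_0}\to\R^{l_L}$ is the composition of the maps $x\mapsto\mathsf W_ix+b_i$, with $a$ applied componentwise after each of them except the last.
\end{definition}

\begin{definition}[ResNets]
A ResNet is a tuple $\Theta=(\Gamma_1,\theta_1,\dots,\Gamma_n,\theta_n)$, where $\Gamma_i\in\R^{d_i\times d_{i-1}}$ and $\theta_i$ is an FNN with $d_{i-1}$ inputs and $d_i$ outputs. Its complexity is $\mathscr P(\Theta)=\sum_{i=1}^n(\mathcal P(\theta_i)+d_id_{i-1})$. Its realization $\mathscr R_a\Theta$ maps $x_0$ to $x_n$, where
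\[
x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1}),\qquad i\in\{1,\dots,n\}.
\]
\end{definition}

\begin{definition}[Approximation cost]
For $u\in C(\R^d,\R)$ and $p,\epsilon\in(0,\infty)$, let $\Cost_{a,p}(u,\epsilon)\in\N\cup\{\infty\}$ be the infimum of $\mathscr P(\Theta)$ over all ResNets with $\mathscr R_a\Theta\in C(\R^d,\R)$ and $\norm{u-\mathscr R_a\Theta}_p\le\epsilon$.
\end{definition}

The next two lemmas use standard devices: difference quotients of a mollified activation function (cf.\ \cite{Pinkus}) and the Chebyshev basis (cf.\ \cite{OS}).

\begin{lemma}[Products]\label{lem:mult}
Let $a$ be locally Lipschitz and not affine. For every $\eta\in(0,1]$ there is an FNN with one hidden layer of at most $C\eta^{-3}$ neurons whose realization $\pi_\eta$ satisfies $\abs{\pi_\eta(x,y)-xy}\le\eta$ on $[-2,2]^2$.
\end{lemma}

\begin{proof}
Mollifications of $a$ converge to $a$ locally uniformly. Hence there are $\varphi\in C_c^\infty(\R)$ and $z\in\R$ such that $b=a*\varphi$ satisfies $b''(z)\ne0$. By Taylor's theorem,
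\[
\frac{b(z+hx+hy)-b(z+hx)-b(z+hy)+b(z)}{h^2b''(z)}=xy+O(h)
\]
uniformly for $x,y\in[-2,2]$ and $h\in(0,1]$. Replace the integral defining $b$ by a Riemann sum with $m$ equally spaced nodes. Since $a$ is locally Lipschitz, this changes $b$ by $O(1/m)$ on $[z-4,z+4]$. We obtain an FNN with $4m$ hidden neurons and error $O(h+m^{-1}h^{-2})$. Take $h=c\eta$ and $m=\lceil h^{-3}\rceil$.
\end{proof}

\begin{lemma}[Polynomials]\label{lem:emul}
Let $a$ be locally Lipschitz and not affine, and let $d,K\in\N$, $R\ge1$, $\epsilon\in(0,1]$. Let $q\colon\R^d\to\R$ be a polynomial of total degree at most $K$ with $\norm{q-q_0}_2\le R$ for some $q_0\in\R$. Then there is a ResNet $\Theta$ with
\[
\sup_{[0,1]^d}\abs{q-\mathscr R_a\Theta}\le\epsilon
\qquad\text{and}\qquad
\mathscr P(\Theta)\le\big(R\,\B(d,K)/\epsilon\big)^C.
\]
\end{lemma}

\begin{proof}
An affine change of the output can be absorbed in the last block, so we may assume $q_0=0$ and $R=1$. Write $\B=\B(d,K)$ and note that $\prod_i(\alpha_i+1)\le\B$ for $\abs\alpha\le K$. The orthonormal tensor Legendre polynomials $L_\alpha$ on $[0,1]^d$ satisfy $\abs{L_\alpha}\le\prod_i(2\alpha_i+1)^{1/2}\le\B$ on the cube. Thus $\abs q\le\B^2$ there. Expand $q$ in Chebyshev polynomials,
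\[
q(x)=\sum_{\abs\alpha\le K}c_\alpha\prod_{i=1}^d\Ch_{\alpha_i}(z_i),\qquad z_i=2x_i-1.
\]
Orthogonality with respect to the product arcsine law gives $\abs{c_\alpha}\le2^{\#\{i\colon\alpha_i>0\}}\B^2\le\B^3$.

Put $\eta=\epsilon/(3\B^7)$. For $z\in[-1,1]$ let $t_0=1$, $t_1=z$, and $t_{j+1}=2\pi_\eta(z,t_j)-t_{j-1}$. As long as the $t_j$ lie in $[-2,2]$, the errors $e_j=t_j-\Ch_j(z)$ satisfy $e_{j+1}=2ze_j-e_{j-1}+\xi_j$ with $\abs{\xi_j}\le2\eta$. Therefore $e_j=\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(z)\xi_i$, where the Chebyshev polynomials of the second kind satisfy $\abs{\mathsf U_l(z)}\le l+1$. By induction, $\abs{e_j}\le K^2\eta\le1$ for all $j\le K$.

For each $\alpha$, multiply the $d$ approximate factors one after the other using $\pi_\eta$, starting from $1$. Each step increases the error by at most $\eta+2K^2\eta$. Since $3dK^2\eta\le1$, all partial products stay in $[-2,2]$. The resulting approximation of $q$ has error at most $\B^4\cdot3dK^2\eta\le\epsilon$.

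This computation calls $\pi_\eta$ at most $2\B^2$ times. The arguments of each call, and the final result, are affine functions of $x$ and of the results of earlier calls. We use one block per call: the shortcut copies the current state, and the residual block writes the new result into an additional coordinate. A last block, with zero shortcut and no hidden layer, produces the output. All states have dimension at most $3\B^2$. Hence the complexity is at most $C\B^2(\B^4+\B^2\eta^{-3})$, and the claim follows since $\B\ge2$.
\end{proof}

Lower bounds require a restriction on $a$. Indeed, Maiorov and Pinkus \cite{MP} constructed an analytic activation function for which $O(d^2)$ parameters approximate every continuous function on $[0,1]^d$ to every accuracy.

\begin{definition}[Elementary activation functions]\label{def:elem}
We call $a\in C(\R,\R)$ elementary if it is computed by a program with finitely many real constants which performs a bounded number of the following operations: $+,-,\times,/$, the exponential function, and branching on a comparison of real numbers.
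\end{definition}

ReLU, leaky ReLU, powers of ReLU, ELU, the logistic function, and $\tanh$ are elementary, locally Lipschitz, and not affine. We use two published results.
\begin{enumerate}[label=(\Alph*)]
\item\label{it:KM} Let a family of subsets of $\R^n$ be indexed by $w$ real parameters, and let membership be decided by at most $t$ operations of the kind listed in Definition~\ref{def:elem}. Then its VC dimension is $O(t^2w^2)$, with an absolute constant. See \cite[Theorem 8.14]{AB}, which builds on Karpinski and Macintyre \cite{KM}.
\item\label{it:H} Let $\mathbb Q$ be a probability measure and $\eta\in(0,1)$. Suppose that $J$ measurable sets from a family of VC dimension $V$ have pairwise symmetric differences of measure at least $\eta$. Then $J\le e(V+1)(2e/\eta)^V$. See Haussler \cite{Haussler}.
\end{enumerate}

\begin{lemma}[Separated ResNets]\label{lem:count}
Let $a$ be elementary, let $\eta\in(0,1)$, $s\in\N$, and let $\mathbb Q$ be a Borel probability measure on $\R^{d+1}$. Let $\psi_1,\dots,\psi_J\colon\R^d\to\R$ be realizations of ResNets of complexity at most $s$. Assume that the subgraphs $\{(x,t)\colon t<\psi_j(x)\}$ have pairwise symmetric differences of $\mathbb Q$-measure at least $\eta$. Then $\log J\le Cs^8$, where $C$ depends only on $a$ and $\eta$.
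\end{lemma}

\begin{proof}
A ResNet of complexity at most $s$ has at most $s$ inputs and evaluates $a$ at most $s$ times. The argument of each evaluation, and the output, are affine functions of the input and of the results of earlier evaluations. Regard the coefficients of these affine functions, and the constants in the program for $a$, as parameters. All the subgraphs then belong to one family as in \ref{it:KM} with $w,t\le Cs^2$. Its VC dimension is at most $Cs^8$, and \ref{it:H} gives the claim.
\end{proof}

\section{Polynomial approximations for Kolmogorov PDEs}\label{sec:poly}

In this section we estimate the distance from a solution to the polynomials of a given total degree. The estimates do not depend on the dimension.

\begin{setting}\label{setting}
Fix $T,\kappa\in(0,\infty)$. For $d\in\N$ and $\lambda\in(0,1]$, call $(A,f_0,f_1)$ admissible if $A\in\R^{d\times d}$ is symmetric with $A\succeq\lambda\Id_d$ and if $f_0\colon\R^d\to\R$ and $f_1\colon\R^d\to\R^d$ satisfy
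\[
\abs{f_0(x)-f_0(y)}\le\norm{x-y},\qquad
\norm{f_1(x)-f_1(y)}\le\kappa\norm{x-y},\qquad x,y\in\R^d.
\]
For such data and a standard Brownian motion $W$ in $\R^d$, define
\[
X_t^x=x+\int_0^tf_1(X_s^x)\,ds+\sqrt{2A}\,W_t,
\qquad (P_tg)(x)=\E[g(X_t^x)].
\]
Let $\mathcal U_{d,\lambda}$ be the set of the functions $P_Tf_0$ obtained from admissible data. Finally, put
\begin{equation}\label{eq:delta}
\delta_k=k^{-1/2}\min\{1,(\lambda k)^{-1}\},\qquad k\in\N.
\end{equation}
\end{setting}

By the Feynman--Kac formula, $(t,x)\mapsto(P_tf_0)(x)$ is the unique at most polynomially growing viscosity solution of \eqref{eq:PDE}, see \cite[Theorem 3.1]{JSW}. Gronwall's inequality shows that every $u\in\mathcal U_{d,\lambda}$ is $e^{\kappa T}$-Lipschitz. We need no upper bound on $A$, $f_0(0)$, or $f_1(0)$. Other Lipschitz constants of $f_0$ are covered by rescaling the accuracy.

For $g\in C(\R^d,\R^m)$ and $k\in\N$, let $E_k(g)$ be the distance in $\norm{\cdot}_2$ from $g$ to the $\R^m$-valued polynomials of total degree less than $k$. This is a seminorm with $E_k(g)\le\norm g_2$. The following inequality comes from the classical Legendre differential equation.

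\begin{lemma}[Jackson inequality]\label{lem:jackson}
For all $g\in C^1(\R^d,\R^m)$ and $k\in\N$ it holds that $E_{k+1}(g)\le k^{-1/2}E_k(\nabla g)$.
\end{lemma}

\begin{proof}
The squares of both sides are sums over the components of $g$, so let $m=1$. Let $g_\alpha=\int gL_\alpha$ be the Legendre coefficients of $g$ and put $w_i=x_i(1-x_i)$. All integrals are over $[0,1]^d$. Since $-\partial_i(w_i\partial_iL_\alpha)=\alpha_i(\alpha_i+1)L_\alpha$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int w_i\,\partial_ih\,\partial_iL_\alpha=\alpha_i(\alpha_i+1)\int hL_\alpha,
\qquad h\in C^1(\R^d,\R).
\end{equation}
In particular, for fixed $i$ the functions $(\alpha_i(\alpha_i+1))^{-1/2}\partial_iL_\alpha$ with $\alpha_i\ge1$ are orthonormal in $L^2(w_i\,dx)$. A polynomial $q$ of degree less than $k$ equals $\partial_i\tilde q$ for a polynomial $\tilde q$ of degree at most $k$, and $\tilde q$ is orthogonal to $L_\alpha$ when $\abs\alpha>k$. Thus \eqref{eq:ibp} with $h=g-\tilde q$ and Bessel's inequality yield
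\[
\sum_{\abs\alpha>k}\alpha_i(\alpha_i+1)g_\alpha^2\le\int w_i(\partial_ig-q)^2\le\norm{\partial_ig-q}_2^2.
\]
Minimize over $q$ and sum over $i$. Since $\sum_i\alpha_i(\alpha_i+1)\ge\abs\alpha$ and $E_{k+1}(g)^2=\sum_{\abs\alpha>k}g_\alpha^2$, the claim follows.
\end{proof}

The first two statements of the next lemma are vector-valued forms of the gradient bound and of the reverse Poincar\'e inequality, cf.\ \cite[Section 4.7]{BGL}. It matters that they hold in the Hilbert--Schmidt norm, with constants independent of the dimension of the target space.

\begin{lemma}\label{lem:grad}
Assume Setting~\ref{setting}, let the data be admissible with $f_1\in\mathcal S_d$, and let $h\in\mathcal S_d$, $t\in(0,T]$. Then $P_th\in\mathcal S_d$ and
\begin{enumerate}[label=\roman*)]
\item\label{g1} $\norm{\nabla P_th}^2\le e^{2\kappa t}P_t(\norm{\nabla h}^2)$ pointwise,
\item\label{g2} $\norm{\nabla P_th}_\infty\le e^{\kappa t}(2\lambda t)^{-1/2}\norm h_\infty$, and
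\item\label{g3} $\nabla P_th=P_t\nabla h+\int_0^tP_s\big[(\nabla f_1)\nabla P_{t-s}h\big]\,ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
The noise is additive. Hence $x\mapsto X_t^x$ is smooth, and its derivatives of each positive order have deterministic bounds on $[0,T]\times\R^d$. It follows that $P_th\in\mathcal S_d$. Moreover, the components of $P_th$ solve the backward equation $\partial_tP_th=\mathcal LP_th$ classically, where $\mathcal L$ is the operator on the right of \eqref{eq:PDE}. The Jacobian $J_t=D_xX_t^x$ solves $\dot J_t=Df_1(X_t^x)J_t$ with $J_0=\Id_d$, so $\norm{J_t}_{\op}\le e^{\kappa t}$. Statement~\ref{g1} follows from Jensen's inequality and
\begin{equation}\label{eq:flow}
(\nabla P_th)(x)=\E\big[J_t^\top(\nabla h)(X_t^x)\big].
\end{equation}
Next, apply It\^o's formula and It\^o's isometry to the martingale $s\mapsto(P_{t-s}h)(X_s^x)$, and then use \ref{g1} for $P_{t-s}h$. This gives
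\begin{align*}
P_t(\norm h^2)-\norm{P_th}^2
&=2\int_0^tP_s\big(\norm{\sqrt A\,\nabla P_{t-s}h}^2\big)\,ds\\
&\ge2\lambda\int_0^tP_s\big(\norm{\nabla P_{t-s}h}^2\big)\,ds
\ge2\lambda te^{-2\kappa t}\norm{\nabla P_th}^2,
\end{align*}
which proves \ref{g2}. Finally, since $A$ is constant, $v_t=\nabla P_th$ solves $\partial_tv_t=\mathcal Lv_t+(\nabla f_1)v_t$. Applying It\^o's formula to $s\mapsto v_{t-s}(X_s^x)$ and taking expectations gives \ref{g3}.
\end{proof}

\begin{proposition}\label{prop:poly}
Assume Setting~\ref{setting} and let $u\in\mathcal U_{d,\lambda}$. Then
\begin{enumerate}[label=\roman*)]
\item\label{p1} $E_{k+4}(u)\le C\delta_k$ for all $k\in\N$, and
\item\label{p2} if the drift is affine, then for every $n\in\N$ there is an integer $K\le Cn/\lambda$ with $E_K(u)\le C2^{-n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Mollifications of $f_0$ and $f_1$ lie in $\mathcal S_d$, obey the same Lipschitz bounds, and converge uniformly. An affine drift remains affine. By Gronwall's inequality the corresponding solutions converge uniformly. We may therefore assume $f_0,f_1\in\mathcal S_d$. For $j\in\N$ and $t\in[0,T]$ define
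\[
\rho_j(t)=\sup\{E_j(P_tg)\colon g\in\mathcal S_d,\ \norm g_\infty\le1\}.
\]
The supremum includes target spaces of every dimension. We have $\rho_j\le1$, and $\rho_j$ is nonincreasing because $P_{t+s}g=P_t(P_sg)$.

\textbf{Step i): A recursion.} Let $h\in\mathcal S_d$ and $t\in(0,T]$. The function $(\nabla f_1)\nabla P_{t-s}h$ lies in $\mathcal S_d$. Since $\norm{\nabla f_1}_{\op}\le\kappa$, Lemma~\ref{lem:grad}~\ref{g1} bounds its supremum norm by $\kappa e^{\kappa T}\norm{\nabla h}_\infty$. Lemma~\ref{lem:jackson}, Lemma~\ref{lem:grad}~\ref{g3}, and Minkowski's inequality thus give
\begin{equation}\label{eq:key}
\begin{split}
E_{j+1}(P_th)
&\le j^{-1/2}\norm{\nabla h}_\infty\bigg[\rho_j(t)+\kappa e^{\kappa T}\int_0^t\rho_j(s)\,ds\bigg]\\
&\le Cj^{-1/2}\norm{\nabla h}_\infty\,\frac1t\int_0^t\rho_j(s)\,ds.
\end{split}
\end{equation}
The second line uses the monotonicity of $\rho_j$ and $t\le T$. Now apply \eqref{eq:key} at time $t/2$ to $h=P_{t/2}g$, and bound $\nabla h$ by Lemma~\ref{lem:grad}~\ref{g2}. For all $j\ge k$ we obtain
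\begin{equation}\label{eq:rec}
\rho_{j+1}(t)\le C(\lambda kt)^{-1/2}\,\frac1t\int_0^t\rho_j(s)\,ds.
\end{equation}

\textbf{Step ii): Iteration.} Starting from $\rho_k\le1$, two applications of \eqref{eq:rec} give
\[
\rho_{k+1}(t)\le C(\lambda kt)^{-1/2},\qquad \rho_{k+2}(t)\le C(\lambda kt)^{-1}.
\]
Since $\rho_{k+2}\le1$, we also have $\rho_{k+2}(t)\le\rho_{k+2}(t)^{3/4}\le C(\lambda kt)^{-3/4}$. This bound is integrable at zero, so a third application gives $\rho_{k+3}(t)\le C(\lambda kt)^{-5/4}$. Consequently,
\[
\int_0^T\rho_{k+3}(t)\,dt\le\int_0^T\min\{1,C(\lambda kt)^{-5/4}\}\,dt\le C\min\{1,(\lambda k)^{-1}\}.
\]
Inequality \eqref{eq:key} with $j=k+3$, $t=T$, and $h=f_0$ proves \ref{p1}.

\textbf{Step iii): Affine drift.} In this case $J_t$ is deterministic and independent of $x$. By \eqref{eq:flow} we have $\nabla P_th=P_t[J_t^\top\nabla h]$, and Lemma~\ref{lem:jackson} gives
\begin{equation}\label{eq:affine}
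E_{j+1}(P_th)\le e^{\kappa T}j^{-1/2}\norm{\nabla h}_\infty\,\rho_j(t),\qquad t\in[0,T].
\end{equation}
Taking $h=P_{T/n}g$ shows that $\rho_{j+1}(t+T/n)\le C(n/(\lambda j))^{1/2}\rho_j(t)$ for $t\le T-T/n$. There is an integer $j_0\le Cn/\lambda$ such that the factor in front of $\rho_j(t)$ is at most $1/2$ for all $j\ge j_0$. Hence $\rho_{j_0+n}(T)\le2^{-n}$. Now \eqref{eq:affine} with $h=f_0$ proves \ref{p2} with $K=j_0+n+1$.
\end{proof}

\section{Separated families of solutions}\label{sec:family}

In this section we construct many solutions whose mutual distances are of order $\delta_k$. For $n,k\in\N$ put
\[
N(n,k)=\#\{m\in\N_0^n\colon\norm m^2\le k\}.
\]
That bounded functions have many well-separated vectors of Fourier coefficients is a classical tool for entropy estimates, cf.\ the volume estimates in \cite{Tem}. We give a short proof of the version we need.

\begin{lemma}\label{lem:signs}
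Let $\chi_1,\dots,\chi_N$ be orthonormal in $L^2([0,1]^n)$ with $\abs{\chi_i}\le\sqrt2$. Then there is a finite set $\Sigma$ of measurable functions $s\colon[0,1]^n\to[-1,1]$ with $\log\#\Sigma\ge N/128$ such that the vectors $z(s)=(\int s\chi_i)_{i=1}^N$, $s\in\Sigma$, have pairwise distances at least $1/8$.
\end{lemma}

\begin{proof}
Let $\sigma$ be uniformly distributed on $\{-1,1\}^N$, and put $q_\sigma=\sum_i\sigma_i\chi_i$ and $s_\sigma=\operatorname{sign}q_\sigma$. Then $\E\norm{q_\sigma}_2^2=N$ and $\E\norm{q_\sigma}_4^4\le3(2N)^2$. H\"older's inequality gives
\[
\E\langle z(s_\sigma),\sigma\rangle=\E\norm{q_\sigma}_1
\ge\frac{(\E\norm{q_\sigma}_2^2)^{3/2}}{(\E\norm{q_\sigma}_4^4)^{1/2}}\ge\frac{\sqrt N}{4}.
\]
Let $\Sigma$ be a maximal set of functions $s_\sigma$ with the required separation. Then every $z(s_\sigma)$ is within $1/8$ of some $z(s)$ with $s\in\Sigma$. Also, $\norm{z(s)}\le1$ by Bessel's inequality. The maximal inequality for sub-Gaussian variables therefore yields
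\[
\frac{\sqrt N}{4}\le\E\max_{s\in\Sigma}\langle z(s),\sigma\rangle+\frac{\sqrt N}{8}
\le\sqrt{2\log\#\Sigma}+\frac{\sqrt N}{8}.\qedhere
\]
\end{proof}

In the next proposition the drift is a normalized sum of $M$ copies of one function, evaluated on disjoint groups of $n$ variables. Increasing $M$ makes its higher derivatives small and leaves the $L^2$ distances between the solutions unchanged.

\begin{proposition}\label{prop:family}
Assume Setting~\ref{setting}, let $d,n,M,k\in\N$ satisfy $nM<d$, and let $A=\lambda\Id_d$ and $f_0(x)=x_1$. Then there is a finite family of smooth, bounded, $\kappa$-Lipschitz drifts $f_1^s$, $s\in\Sigma$, with $\log\#\Sigma\ge N(n,k)/128$, such that
\begin{enumerate}[label=\roman*)]
\item\label{f1} $\norm{D^jf_1^s(x)}_{\op}\le\kappa M^{-1/2}(jk)^{j/2}$ for all $j\ge2$ and $x\in\R^d$, and
\item\label{f2} the solutions at time $T$ have the form $u_s(x)=x_1+v_s(x)$, where $\norm{v_s}_4\le C\delta_k$ and $\norm{v_s-v_{s'}}_2\ge c\delta_k$ for $s\ne s'$.
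\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step i): The drifts.} Let $Z$ be the set obtained by adding $(\lceil\sqrt k\rceil,0,\dots,0)$ to each vector counted by $N(n,k)$. Every $m\in Z$ satisfies $m_1>0$ and $k\le\norm m^2\le9k$. Hence the functions $\chi_m(y)=\sqrt2\cos(2\pi\langle m,y\rangle)$, $m\in Z$, are orthonormal. Take $\Sigma$ from Lemma~\ref{lem:signs} and extend its elements periodically from $[0,1)^n$ to $\R^n$.

Let $(H_tg)(y)=\E[g(y+\sqrt{2t}\,G)]$ be the heat semigroup, where $G$ is standard normal in $\R^n$. Differentiating the Gaussian kernel in a unit direction $e$ gives $\norm{\partial_eH_tg}_\infty\le(2t)^{-1/2}\norm g_\infty$. Writing $H_t=(H_{t/j})^j$, we get $\norm{D^jH_tg}_{\op}\le(j/t)^{j/2}\norm g_\infty$. For $s\in\Sigma$ define
\[
\beta_s=\frac{1}{2\sqrt k}\,H_{1/k}(s-H_{1/k}s).
\]
This function is smooth and periodic, it has mean zero, and
\begin{equation}\label{eq:beta}
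\norm{\beta_s}_\infty\le k^{-1/2},\qquad
\norm{D^j\beta_s}_{\op}\le k^{-1/2}(jk)^{j/2},\quad j\in\N.
\end{equation}
In particular, $\beta_s$ is $1$-Lipschitz. Let $y^1,\dots,y^M\in\R^n$ be disjoint groups of the coordinates $x_2,\dots,x_d$, and put
\[
f_1^s(x)=\bigg(\frac{\kappa}{\sqrt M}\sum_{l=1}^M\beta_s(y^l),0,\dots,0\bigg).
\]
The gradients of the $M$ summands are orthogonal, so $f_1^s$ is $\kappa$-Lipschitz. Let $j\ge2$, let $h_1,\dots,h_j\in\R^d$ be unit vectors, and let $h_i^l$ be the part of $h_i$ in the $l$-th group. Then
\[
\sum_{l=1}^M\prod_{i=1}^j\norm{h_i^l}\le\sum_{l=1}^M\norm{h_1^l}\norm{h_2^l}\le1.
\]
Together with \eqref{eq:beta} this proves \ref{f1}.

\textbf{Step ii): The solutions.} The coordinates $x_2,\dots,x_d$ have no drift. Taking the expectation of the first coordinate of $X_T^x$, we find $u_s=x_1+v_s$ with
\begin{equation}\label{eq:v}
v_s(x)=\frac{\kappa}{\sqrt M}\sum_{l=1}^Mw_s(y^l),
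\qquad w_s=\int_0^TH_{\lambda t}\beta_s\,dt.
\end{equation}
By \eqref{eq:beta}, $\norm{w_s}_\infty\le Tk^{-1/2}$. A change of variables also gives
\[
w_s=\frac{1}{2\lambda\sqrt k}\bigg[\int_0^{1/k}H_{\tau+1/k}s\,d\tau-\int_{\lambda T}^{\lambda T+1/k}H_{\tau+1/k}s\,d\tau\bigg],
\]
so $\norm{w_s}_\infty\le\lambda^{-1}k^{-3/2}$. Hence $\norm{w_s}_\infty\le C\delta_k$.

For $m\in Z$ and $\xi=4\pi^2\norm m^2$ we have $\int w_s\chi_m=\mu_m\int s\chi_m$, where
\[
\mu_m=\frac{1}{2\sqrt k}\,e^{-\xi/k}(1-e^{-\xi/k})\int_0^Te^{-\lambda\xi t}\,dt.
\]
Here $4\pi^2\le\xi/k\le36\pi^2$. Restricting the integral to $t\le\min\{T,(\lambda k)^{-1}\}$ shows that $\mu_m\ge c\delta_k$. By Bessel's inequality and Lemma~\ref{lem:signs}, $\norm{w_s-w_{s'}}_2\ge c\delta_k$ for $s\ne s'$.

Under the uniform distribution on $[0,1]^d$, the summands in \eqref{eq:v} are independent and centered. Therefore $\norm{v_s-v_{s'}}_2=\kappa\norm{w_s-w_{s'}}_2$ and $\norm{v_s}_4^4\le3\kappa^4\norm{w_s}_\infty^4$. This proves \ref{f2}.
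\end{proof}

\begin{proposition}\label{prop:lower}
Let $a$ be elementary and $p\in(0,\infty)$. There is $c_0>0$, depending only on $T$, $\kappa$, and $p$, such that every family from Proposition~\ref{prop:family} satisfies
\[
\max_{s\in\Sigma}\Cost_{a,p}(u_s,c_0\delta_k)\ge c\,N(n,k)^{1/8}.
\]
\end{proposition}

\begin{proof}
Write $\delta=\delta_k$ and let $\nu$ be the uniform distribution on $[0,1]^d$. By Proposition~\ref{prop:family}~\ref{f2} and the inequalities of Paley--Zygmund and Markov, there are $\gamma\in(0,1)$ and $R\ge1$, depending only on $T$ and $\kappa$, such that
\[
\nu(\abs{v_s-v_{s'}}\ge3\gamma\delta)\ge5\gamma\quad(s\ne s'),
\qquad \nu(\abs{v_s}>R\delta)\le\gamma.
\]
Put $c_0=\gamma^{1+1/p}$. We may assume that the maximum in the statement is a finite number $S$. For each $s$ choose a realization $\psi_s$ of a ResNet of complexity at most $S$ with $\norm{u_s-\psi_s}_p\le c_0\delta$. Markov's inequality gives $\nu(\abs{u_s-\psi_s}>\gamma\delta)\le\gamma$.

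Let $s\ne s'$ and $I=[-(R+1)\delta,(R+1)\delta]$. After removing four exceptional sets of measure at most $\gamma$ each, there remains a set of measure at least $\gamma$ on which $\psi_s(x)-x_1$ and $\psi_{s'}(x)-x_1$ lie in $I$ and differ by at least $\gamma\delta$. Let $\mathbb Q$ be the law of $(x,x_1+t)$, where $(x,t)$ is uniform on $[0,1]^d\times I$. The subgraphs of $\psi_s$ and $\psi_{s'}$ then differ on a set of $\mathbb Q$-measure at least $\gamma^2/(2R+2)$. Lemma~\ref{lem:count} gives $N(n,k)/128\le\log\#\Sigma\le CS^8$.
\end{proof}

\section{ResNet approximations for Kolmogorov PDEs}\label{sec:main}

The preceding sections give upper and lower bounds at the same scale $\delta_k$. Combining them yields the main result.

\begin{theorem}\label{thm:main}
Assume Setting~\ref{setting} and let $a\in C(\R,\R)$, $p\in(0,\infty)$. There are $c,C>0$ and $\epsilon_0\in(0,1)$, depending only on $T,\kappa,a,p$, such that the following holds for all $d\in\N$ and $\lambda,\epsilon\in(0,1]$, with
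\[
k=\big\lceil\min\{\epsilon^{-2},(\lambda\epsilon)^{-2/3}\}\big\rceil.
\]
\begin{enumerate}[label=\roman*)]
\item\label{m1} Let $a$ be locally Lipschitz and not affine, and let $p\le2$. Then every $u\in\mathcal U_{d,\lambda}$ satisfies
\[
\Cost_{a,p}(u,\epsilon)\le\binom{d+k}{k}^{C}.
\]
If the drift is affine, then also $\Cost_{a,p}(u,\epsilon)\le(d+1)^{C\lambda^{-1}\log(2/\epsilon)}$.
\item\label{m2} Let $a$ be elementary, $d\ge2$, and $\epsilon\le\epsilon_0$. Then there is a smooth, bounded, $\kappa$-Lipschitz drift $f_1$ such that the solution $u\in\mathcal U_{d,\lambda}$ with $A=\lambda\Id_d$ and $f_0(x)=x_1$ satisfies
\[
\Cost_{a,p}(u,\epsilon)\ge\binom{d+k}{k}^{c}.
\]
\item\label{m3} In the situation of \ref{m2}, let $r\ge2$ be an integer with $d\ge\max\{1,2\kappa\}^8(rk)^{4r}$. Then the drift can be chosen such that, in addition,
\[
\sup_{x\in\R^d}\norm{D^jf_1(x)}_{\op}\le d^{-1/4},\qquad j\in\{2,\dots,r\}.
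\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:delta}, $k$ is the smallest natural number with $\delta_k\le\epsilon$. Moreover,
\begin{equation}\label{eq:scale}
k\ge\epsilon^{-2/3}\qquad\text{and}\qquad\delta_{il}\le i^{-1/2}\delta_l,\quad i,l\in\N.
\end{equation}

\textbf{Step i): The upper bounds.} Since $\norm\cdot_p\le\norm\cdot_2$, we may take $p=2$. Suppose that $K\in\N$ satisfies $E_K(u)\le\epsilon/2$, and let $q$ be the orthogonal projection of $u$ onto the polynomials of degree less than $K$. Then $\norm{q-u(0)}_2\le\norm{u-u(0)}_2\le e^{\kappa T}\sqrt d$. Lemma~\ref{lem:emul} gives
\begin{equation}\label{eq:cost}
\Cost_{a,2}(u,\epsilon)\le\big(2e^{\kappa T}\sqrt d\,\B(d,K)/\epsilon\big)^C.
\end{equation}
By Proposition~\ref{prop:poly}~\ref{p1} and \eqref{eq:scale}, we can take $K=(i+4)k$ for an integer $i$ which depends only on $T$ and $\kappa$. By \eqref{eq:binom} and \eqref{eq:scale}, each of the quantities $2e^{\kappa T}$, $\sqrt d$, $\B(d,K)$, and $1/\epsilon$ is then bounded by a fixed power of $\B(d,k)$. This proves the first bound in \ref{m1}. For an affine drift, Proposition~\ref{prop:poly}~\ref{p2} allows $K\le C\lambda^{-1}\log(2/\epsilon)$. The second bound follows from \eqref{eq:cost} and $\B(d,K)\le(d+1)^K$.

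\textbf{Step ii): Reduction of the lower bounds to counting.} Take $c_0$ from Proposition~\ref{prop:lower}, fix an integer $i\ge c_0^{-2}$, and put $l=\lfloor(k-1)/i\rfloor$. If $\epsilon_0$ is small enough, then $l\ge1$ by \eqref{eq:scale}, and so $il<k\le2il$. Hence $\epsilon<\delta_{il}\le c_0\delta_l$. In the next two steps we choose $n,M$ with $nM<d$ and
\begin{equation}\label{eq:lattice}
N(n,l)\ge\B(d,l)^{1/16}.
\end{equation}
Propositions~\ref{prop:family} and \ref{prop:lower}, with $l$ in place of $k$, and \eqref{eq:binom} then provide a solution with
\[
\Cost_{a,p}(u,\epsilon)\ge c\,\B(d,l)^{1/128}\ge c\,\B(d,k)^{1/(256i)}.
\]
Since $\B(d,k)>k\ge\epsilon_0^{-2/3}$, the right-hand side is at least $\B(d,k)^{1/(512i)}$ when $\epsilon_0$ is small enough.

\textbf{Step iii): Proof of \ref{m2}.} Take $n=d-1$ and $M=1$. Let $\alpha\in\N_0^n$ satisfy $\abs\alpha\le l$. By Lagrange's four-square theorem there are $m^{(1)},\dots,m^{(4)}\in\N_0^n$ with $\alpha_j=\sum_{t=1}^4(m_j^{(t)})^2$ for all $j$. These vectors determine $\alpha$, and each satisfies $\norm{m^{(t)}}^2\le l$. Thus $\B(n,l)\le N(n,l)^4$. Since $\B(d,l)\le(l+1)\B(n,l)\le\B(n,l)^2$, we obtain \eqref{eq:lattice}.

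\textbf{Step iv): Proof of \ref{m3}.} Take $n=\lfloor d^{1/4}\rfloor$ and $M=\lfloor(d-1)/n\rfloor$. Then $n\ge d^{1/4}/2$ and $M\ge d^{3/4}/4$. For $2\le j\le r$, Proposition~\ref{prop:family}~\ref{f1} and the assumption on $d$ give
\[
\norm{D^jf_1^s(x)}_{\op}\le2\kappa d^{-3/8}(rk)^{r/2}\le d^{-1/4}.
\]
The assumption also implies $d\ge(2k)^8$, so $n/l\ge d^{1/8}$. Counting only the vectors with $l$ entries equal to one and all others zero, we get
\[
N(n,l)\ge\binom nl\ge(n/l)^l\ge d^{l/8}\ge(d+1)^{l/16}.
\]
By \eqref{eq:binom} this gives \eqref{eq:lattice} and completes the proof.
\end{proof}

For a diffusion which does not degenerate, the theorem takes the following form.

\begin{corollary}\label{cor:main}
Assume Setting~\ref{setting}, let $p\in(0,2]$, and let $a$ be elementary, locally Lipschitz, and not affine. Put $\Cost(d,\epsilon)=\sup_{u\in\mathcal U_{d,1}}\Cost_{a,p}(u,\epsilon)$ and let $(\epsilon_d)_{d\in\N}\subseteq(0,1]$. Then
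\begin{enumerate}[label=\roman*)]
\item\label{c1} for all $\epsilon\in(0,\epsilon_0]$ and $d\ge1/\epsilon$ it holds that $d^{c\epsilon^{-2/3}}\le\Cost(d,\epsilon)\le d^{C\epsilon^{-2/3}}$,
\item\label{c2} $\Cost(d,\epsilon_d)$ is bounded by a polynomial in $d$ if and only if $\inf_d\epsilon_d>0$, and
\item\label{c3} $\log\Cost(d,\epsilon_d)=o(d)$ if and only if $d^{3/2}\epsilon_d\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main} with $\lambda=1$, so that $k=\lceil\epsilon^{-2/3}\rceil$. We use \eqref{eq:binom} and the standard bounds
\[
\max\{(1+d/k)^k,2^{\min\{d,k\}}\}\le\B(d,k)\le\big(e(1+d/k)\big)^k.
\]
If $d\ge1/\epsilon$, then $k\le2d^{2/3}$ and hence $1+d/k\ge d^{1/6}$. This proves \ref{c1}.

Let $k_d=\lceil\epsilon_d^{-2/3}\rceil$. If $\inf_d\epsilon_d>0$, then $k_d$ is bounded and the upper bound is polynomial. Otherwise $\epsilon_d\to0$ along a subsequence. For every fixed $j$ we then eventually have $\B(d,k_d)\ge\B(d,j)\ge(d/j)^j$ along it, so the lower bound is not polynomial. This proves \ref{c2}.

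Finally, $d^{3/2}\epsilon_d\to\infty$ is equivalent to $k_d=o(d)$, and in that case $\log\B(d,k_d)=o(d)$. Otherwise there is $\vartheta\in(0,1)$ with $k_d\ge\vartheta d$ along a subsequence. Along it we have $\epsilon_d\to0$ and $\B(d,k_d)\ge2^{\vartheta d}$. This proves \ref{c3}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to constant factors in the exponent, how large ResNets must be to approximate solutions of Kolmogorov PDEs with constant diffusion when the data only satisfy dimension-independent Lipschitz bounds. The two bounds match for the error in $L^p([0,1]^d)$ with $p\le2$ and for activation functions which are elementary, locally Lipschitz, and not affine.

For these activation functions, the network hypothesis on the drift cannot be deleted from the theorem of Baggenstos and Salimova. With $A=\Id_d$, $f_0(x)=x_1$, and $\epsilon=d^{-3/2}$, Theorem~\ref{thm:main} gives, for all large $d$, a smooth Lipschitz drift which requires $2^{cd}$ parameters. What survives on the cube for $A\succeq\Id_d$ is a polynomial bound in $d$ of degree $O(\epsilon^{-2/3})$. The theorem also shows when diffusion helps. The degree $k$ falls below $\epsilon^{-2}$, its order for general Lipschitz functions, only once $\lambda$ exceeds $\epsilon^2$.

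The difficult drifts are found by counting and are not explicit. For $p>2$ we proved only the lower bound, and we did not treat the general probability measures allowed in \cite{BS}. We also leave open the mixed case in which the drift is a nonlinear network of polynomial size and the initial condition is an arbitrary Lipschitz function. Our upper bound applies there, but we do not know whether the exponent $\epsilon^{-2/3}$ can then be replaced by a power of $\log(1/\epsilon)$, as it can for affine drifts.

\end{document}
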